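\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{problem}[definition]{Problem}
\newtheorem{coro}[definition]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp bounds for the value of inside information in markets with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{MSC(2020):} 60H07; 60H40; 60E15; 91G10; 93E20; 94A17.

\paragraph{Keywords:} Optimal insider portfolio, delay, viability, Wiener chaos, Hida test functional, forward integral, entropy of Gaussian polynomials, quasi-analyticity.

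\begin{abstract}
We study an insider with logarithmic utility in a Brownian market. She knows one real random variable $Z$ from the start, but her portfolio reacts to the market with a delay $\delta>0$.
\vskip 0.2cm
We prove that, over all signals $Z$ of Wiener chaos order at most $n$, the supremum of her additional utility on $[0,T]$ is $n^{2/3}\lceil T/\delta\rceil$, up to absolute constants. The upper bound comes from a dimension-free estimate: the entropy of a Gaussian polynomial of degree $n$ equals the mean logarithm of the length of its gradient, with an error of sharp order $n^{2/3}$.
\vskip 0.2cm
We then find the rate of decay of the chaos expansion at which delay restores viability. It is $\exp(-\kappa\sqrt{n/\ln n})$, up to the value of $\kappa$. For large $\kappa$, every signal with this decay gives a viable market for every positive delay. This includes all Hida test functionals, with no nondegeneracy assumption. For small $\kappa$ there is such a signal for which no delay gives viability.
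\end{abstract}

\section{Introduction}
In a system with delay, a decision takes effect some time after the observations on which it rests. A controller with inside information has the opposite privilege, since she knows something about the noise before it occurs. It is natural to ask which of the two effects prevails.

Inside information without delay has a large literature; see for instance \cite{PK,AIS,ADI,BO,DO1,DO3}. Pikovsky and Karatzas \cite{PK} found that knowing the terminal value $B(T)$ of the driving Brownian motion yields infinite logarithmic utility. The same holds for any signal which has a density and is determined by the path up to time $T$ \cite{AIS,ADI}. Draouil and {\O}ksendal \cite{DO2} asked how delay interacts with such information, and showed that $B(T)$ still has infinite value in their delay market. There the delay enters through a factor which the trader observes and can absorb into her portfolio. We put the delay on the portfolio itself. Models of this kind belong to the framework of {\O}ksendal and Sulem \cite{OS}, and D'Auria and Escudero \cite{DE} solved several of them explicitly for a Gaussian signal.

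The present paper goes beyond these works in two ways. Write $V_\delta(Z)$ for the additional logarithmic utility of a real signal $Z$ under the delay $\delta$, and $Z=\sum_n Z_n$ for its chaos expansion.
\begin{itemize}
\item We determine how much a signal of finite chaos order can be worth. If $\mathcal P_n$ is the sum of the chaoses of order at most $n$, then
\[
c\,n^{2/3}\lceil T/\delta\rceil\le \sup_{Z\in\mathcal P_n}V_\delta(Z)\le C\,n^{2/3}\lceil T/\delta\rceil
\]
for all $n\ge1$ and $T,\delta>0$, with absolute constants. See Theorem \ref{main1}.

\item We determine how regular a signal must be for delay to guarantee viability. Put $w(n)=\sqrt{n/\ln(en)}$ and
\[
\mathcal Q_\kappa=\{Z:\ \|Z_n\|_2=O(e^{-\kappa w(n)})\}.
\]
If $\kappa\ge10^4$, then $V_\delta(Z)<\infty$ for all $Z\in\mathcal Q_\kappa$ and all $\delta>0$. For some smaller $\kappa>0$ there is $Z\in\mathcal Q_\kappa$ with $V_\delta(Z)=\infty$ for all $\delta>0$. See Theorem \ref{main2}.
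\end{itemize}
The upper bounds require no Donsker delta functional, Jacod condition or semimartingale property. The examples for the lower bounds satisfy Jacod's condition on $[0,T]$, that is, the conditional laws of $Z$ given the past have densities. We do not treat vector-valued signals or jumps, and we do not identify the critical $\kappa$.

The precise setting is as follows. Let $B(t)$, $t\ge0$, be a Brownian motion with completed natural filtration $\mathbb F=\{\F_t\}$. A \emph{signal} is a real random variable $Z\in L^2(\F_\infty)$. The information behind the position held at time $t$ is
\begin{equation}
\mathcal G_t=\F_{(t-\delta)^+}\vee\sigma(Z).
\end{equation}
If a fraction $\pi(t)$ of the wealth is held in the risky asset, the wealth satisfies the forward equation
\begin{equation}\label{wealth}
d^-X(t)=X(t)\pi(t)[b(t)dt+\sigma(t)d^-B(t)],\qquad X(0)=1.
\end{equation}
We assume that $b$, $\sigma$ and $1/\sigma$ are bounded and predictable for $\{\F_{(t-\delta)^+}\}$. They may for example be deterministic, as in \cite{DO2}, or functions of the price at time $t-r$ with $r\ge\delta$.

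Let $\mathcal U$ be the Hilbert space of $\{\mathcal G_t\}$-predictable processes $u$ with $\E\int_0^Tu^2dt<\infty$. The set $\mathcal A$ of admissible portfolios consists of those $\pi\in\mathcal U$ for which $\sigma\pi$ is forward integrable and $\int_0^T\sigma\pi\,d^-B\in L^1$. For $\pi\in\mathcal A$ we take the usual solution of \eqref{wealth},
\[
\ln X^\pi(T)=\int_0^T\Big(b\pi-\frac12\sigma^2\pi^2\Big)dt+\int_0^T\sigma\pi\,d^-B .
\]
A trader without inside information can obtain $\frac12\E\int_0^T(b/\sigma)^2dt$, so we put
\begin{equation}
V_\delta(Z)=\sup_{\pi\in\mathcal A}\E[\ln X^\pi(T)]-\frac12\E\int_0^T(b/\sigma)^2dt .
\end{equation}
As in \cite{DO2}, the market is called \emph{viable} if this quantity is finite.

\begin{problem}
Decide from the chaos expansion of $Z$ whether the market must be viable, and find how large $V_\delta(Z)$ can be.
\end{problem}

The plan of the paper is this:
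\begin{itemize}
\item Section 2 collects the background.
\item Section 3 bounds $V_\delta(Z)$ by the information that $Z$ carries about a noisy copy of $B$.
\item Sections 4 and 5 estimate this information, for finite and for infinite chaos expansions.
\item Section 6 constructs signals of high value.
\item Section 7 contains the two main theorems.
\end{itemize}

\section{Chaos expansions, entropy and forward integrals}
We write $\|\cdot\|_p$ for the norm of $L^p(P)$. The symbol $|\cdot|$ denotes Euclidean, $L^2(dt)$ and Hilbert--Schmidt norms, and Lebesgue measure. The standard Gaussian measure on $\R^d$ is $\gamma$, and $\ln^-x=\max(0,-\ln x)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants which may change from line to line.

\subsection{Chaos expansions}
Let $D$ be the Malliavin derivative and $D^*$ its adjoint. Recall from \cite{Nu} that
\begin{equation}\label{sob}
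\|D^kF\|_2^2=\sum_{n\ge k}\frac{n!}{(n-k)!}\|F_n\|_2^2,\qquad \|D^*v\|_2\le\|v\|_2+\|Dv\|_2 .
\end{equation}
Given an orthonormal basis $(e_i)$ of $L^2(\R_+)$, let $F^{(d)}$ be the conditional expectation of $\sum_{n\le d}F_n$ given $\int e_i\,dB$, $i\le d$. This is a polynomial in $d$ independent standard Gaussian variables. It converges to $F$ in $L^2$, and $\|F^{(d)}_n\|_2\le\|F_n\|_2$ for all $n$.

The chaos norms of a Hida test functional decay faster than any exponential \cite{DOP}. Such a signal therefore lies in every $\mathcal Q_\kappa$.

\begin{lemma}\label{classes}
Consider, for $a>0$, the condition that for some finite $A$
\begin{equation}\label{DC}
\|D^kF\|_2\le A\,k!\,\big(a\sqrt{\ln(ek)}\big)^k\quad\text{for all }k\ge1 .
\end{equation}
If $F\in\mathcal Q_\kappa$, then \eqref{DC} holds with $a=4/\kappa$. If \eqref{DC} holds, then $F\in\mathcal Q_{1/(4a)}$.
\end{lemma}
\dproof
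Let $F\in\mathcal Q_\kappa$. By \eqref{sob}, $\|D^kF\|_2\le A'\sup_n n^{k/2}e^{-\kappa w(n)/2}$ with $A'$ independent of $k$. For $n\le k^4$ we have $w(n)\ge\sqrt n/(2\sqrt{\ln(ek)})$, and we apply $x^ke^{-yx}\le k!\,y^{-k}$ with $x=\sqrt n$. The terms with $n>k^4$ are bounded uniformly in $n$ and $k$, while $k!(4/\kappa)^k\ge e^{-\kappa/4}$. This proves the first claim.

Conversely, for $1\le k\le n/2$, \eqref{sob} and \eqref{DC} give
\[
\|F_n\|_2\le(2/n)^{k/2}\|D^kF\|_2\le A\big(\sqrt2\,ak/w(n)\big)^k .
\]
For large $n$ take $k=\lfloor w(n)/(4a)\rfloor$. The right side is then at most $Ae^{-k}$.
\fproof

We need two Gaussian inequalities. Let $\xi,\xi'$ be independent with law $\gamma$. Nelson's hypercontractivity theorem \cite{Nu} gives, for Borel $A\subset\R^d$ and $0<\theta\le1$,
\begin{equation}\label{hyper}
P(\xi\in A,\ \xi\cos\theta+\xi'\sin\theta\in A)\le\gamma(A)^{2/(1+\cos\theta)}=\gamma(A)^{1+\tan^2(\theta/2)} .
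\end{equation}
The Carbery--Wright inequality \cite{CW} says that a polynomial $Q$ of degree at most $n$ with $\|Q(\xi)\|_2=1$ satisfies $P(|Q(\xi)|\le\varepsilon)\le Cn\varepsilon^{1/n}$. Integrating, we get
\begin{equation}\label{CW}
\E\big|\ln|Q(\xi)|\big|\le Cn\ln(en).
\end{equation}

\subsection{Entropy and information}
If $F$ has density $p$, its entropy is $h(F)=-\E\ln p(F)$. Gibbs' inequality says that $h(F)\le-\E\ln q(F)+\ln\int q$ for positive integrable $q$. In particular $h(F)\le\frac12\ln(2\pi e\,\E F^2)$.

The mutual information $I(K;Y)$ is the relative entropy of the joint law $\mathbf P$ of $(K,Y)$ with respect to the product $\mathbf Q$ of its marginals. It is lower semicontinuous under convergence in law of the pair. If it is finite, then $\mathbf P\ll\mathbf Q$ and
\begin{equation}\label{DV}
\E_{\mathbf P}[G]\le I(K;Y)+\ln\E_{\mathbf Q}[e^G]
\end{equation}
for $G$ nonnegative or $\mathbf P$-integrable. See \cite[Section 1.4]{DuE}.

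\subsection{Forward integrals}
The forward integral $\int_0^tu\,d^-B$ is the limit of $\varepsilon^{-1}\int_0^tu(s)(B(s+\varepsilon)-B(s))ds$ as $\varepsilon\downarrow0$, uniformly on $[0,T]$ in probability. For adapted square integrable $u$ it exists and equals the It\^o integral \cite{RV}. For a step process it is the elementary sum.

\section{Transforming the insider problem to an information estimate}
Substituting $u=\sigma\pi-b/\sigma$ in the formula for $\ln X^\pi(T)$, we obtain
\begin{equation}\label{Gamma}
V_\delta(Z)=\sup_u\Gamma(u),\qquad \Gamma(u)=\E\Big[\int_0^Tu\,d^-B-\frac12|u|^2\Big].
\end{equation}
The supremum is over those $u\in\mathcal U$ whose forward integral exists and is in $L^1$.

Without delay the value is the information that $Z$ carries about $B$ on $[0,T]$ \cite{AIS,ADI}, and this is often infinite. With delay we may replace $B$ by a noisy copy. Let $B'$ be an independent Brownian motion, and put
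\begin{equation}
Y=\frac{B+B'}{\sqrt2},\qquad Y^s=(Y(t)-Y(s))_{t\ge s},\qquad \mathcal I_s(Z)=I(Z;Y^s\mid\F_s).
\end{equation}
Since $Y^s$ is independent of $\F_s$, the chain rule gives
\begin{equation}\label{chain}
\mathcal I_s(Z)=I\big((Z,B|_{[0,s]});Y^s\big).
\end{equation}

\begin{proposition}\label{reduction}
Let $N=\lceil T/\delta\rceil$, and suppose that $\mathcal I_{k\delta}(Z)<\infty$ for $0\le k<N$. Then $\mathcal A=\mathcal U$, there is a unique optimal portfolio, and
\[
V_\delta(Z)\le2\sum_{k=0}^{N-1}\mathcal I_{k\delta}(Z).
\]
\end{proposition}
\dproof
Let $s=k\delta$, and let $u\in\mathcal U$ vanish outside $(s,s+\delta]$. Because of the delay, the whole path of $u$ is a function of $K=(Z,B|_{[0,s]})$. Let $\mathbf P$ and $\mathbf Q$ be the joint and product laws of $(K,Y^s)$. Under $\mathbf Q$ the integral $\int u\,d^-Y$ exists, and given $K$ it is centred Gaussian with variance $|u|^2$. Since $\mathbf P\ll\mathbf Q$, it exists under $\mathbf P$ as well, with the same value. As $B'$ is independent of $u$, the integral
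\[
\int u\,d^-B=\sqrt2\int u\,d^-Y-\int u\,dB'
\]
exists. Its last term has mean zero and second moment $\E|u|^2$.

Put $\zeta=|u|^{-1}\int u\,d^-Y$, with $\zeta=0$ if $u=0$. By \eqref{DV} with $G=\zeta^2/4$, we have $\E\zeta^2\le4\mathcal I_s(Z)+2$. Hence, by Cauchy--Schwarz,
\begin{equation}\label{cont}
\E\Big|\int u\,d^-B\Big|\le C\big(1+\mathcal I_s(Z)\big)^{1/2}\big(\E|u|^2\big)^{1/2}.
\end{equation}
Next take $G=2^{-1/2}\int u\,d^-Y-|u|^2/4$. Then $\E_{\mathbf Q}e^G=1$, so $\Gamma(u)=2\E G\le2\mathcal I_s(Z)$.

A general $u\in\mathcal U$ is a sum of $N$ such pieces with disjoint supports, and $\Gamma$ is additive over them. This gives $\mathcal A=\mathcal U$ and the bound. By \eqref{cont} there is $u^*\in\mathcal U$ with $\E\int u\,d^-B=\E\int uu^*dt$ for all $u\in\mathcal U$. Then $\Gamma(u)=\frac12\E|u^*|^2-\frac12\E|u-u^*|^2$, so the unique optimal portfolio is $\pi^*=b/\sigma^2+u^*/\sigma$.
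\fproof

\section{An entropy estimate for Gaussian polynomials}
The dimension-free estimates of \cite{CW,Ko,KZ} compare the law of a scalar polynomial with its variance. For the entropy, such a comparison loses a term of order at least $n$, as $x^n$ shows. We compare with the gradient instead.

Following Kane \cite{Ka}, we restrict the polynomial to a random circle. The exponent $2/3$ arises from balancing two errors in a rotation by an angle $\theta$. Hypercontractivity costs $\theta^{-2}$, and the growth of the derivative costs $n\theta$. The next lemma controls the second error.

\begin{lemma}\label{trig}
Let $q\not\equiv0$ be a trigonometric polynomial of degree at most $n$, where $n\ge1$, and put
\[
R_q(\phi)=\sup_{0<t\le1}\frac1t\ln^+\frac{|q(\phi+t)|}{|q(\phi)|}.
\]
Then $\int_0^{2\pi}R_q(\phi)^{8/9}d\phi\le Cn^{8/9}$.
\end{lemma}
\dproof
By reflecting zeros in the unit circle, we can write $|q(\phi)|$ as a constant times $|Q(e^{i\phi})|$, where $Q(z)=\prod_{j=1}^{2n}(1-a_jz)$ and $|a_j|\le1$. Put $G(z)=\sum_j(1-a_jz)^{-1}$, so that $zQ'/Q=2n-G$.

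In the unit disc $\operatorname{Re}G>0$, and therefore $|G|^{8/9}\le C\operatorname{Re}(G^{8/9})$. Since $G(0)=2n$, the mean value property gives $\|G\|_{H^{8/9}}\le Cn$. Let
\[
G^*(\phi)=\sup\{|G(z)|:\ |z|<1,\ |z-e^{i\phi}|\le2(1-|z|)\}.
\]
The Hardy--Littlewood theorem, $\|G^*\|_{L^p}\le C_p\|G\|_{H^p}$ for all $p>0$ \cite[Chapter II]{Ga}, yields $\int(G^*)^{8/9}d\phi\le Cn^{8/9}$.

Fix $\phi$ with $q(\phi)\ne0$, and let $z(t)=e^{i\phi}e^{(i-1)t}$. Then $|z(t)-e^{i\phi}|\le\sqrt2(1-|z(t)|)$. Integrating $Q'/Q$ along this curve gives
\[
\ln|Q(z(t))|-\ln|Q(e^{i\phi})|\le\sqrt2\,t\,(2n+G^*(\phi)).
\]
For $|v|\le1$ and $0<r\le1$ we have $|1-rv|^2-r|1-v|^2=(1-r)(1-r|v|^2)\ge0$. Applying this to each factor with $r=e^{-t}$, we get $|Q(e^{i(\phi+t)})|\le e^{nt}|Q(z(t))|$. Thus $R_q\le n+\sqrt2(2n+G^*)$ almost everywhere.
\fproof

\begin{theorem}\label{entropy}
Let $\xi$ be a standard Gaussian vector in $\R^d$, and let $f$ be a nonconstant real polynomial of degree at most $n$. Then
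\begin{equation}\label{ent}
-\ln n-C\le h(f(\xi))-\E\ln|\nabla f(\xi)|\le Cn^{2/3}.
\end{equation}
\end{theorem}
\dproof
The middle term is invariant under scaling of $f$, so assume $\E|\nabla f(\xi)|^2=1$. Let $p$ be the density of $f(\xi)$ and $F$ its distribution function. With $\xi'$ an independent copy of $\xi$, put
\[
g(\phi)=f(\xi\cos\phi+\xi'\sin\phi).
\]
This process is stationary, and its paths are a.s.\ nonconstant trigonometric polynomials of degree at most $n$. Since $g'(0)=\langle\nabla f(\xi),\xi'\rangle$, we have
\[
\ell:=\E\ln|g'(0)|=\E\ln|\nabla f(\xi)|+\E\ln|\xi'_1|,
\]
and \eqref{CW} applies to $g'(0)$.

\emph{Step 1: the lower bound.} The function $g$ takes each value at most $2n$ times per period, so $\int_0^{2\pi}p(g)|g'|d\phi\le2n$. By stationarity $\E[p(g(0))|g'(0)|]\le n/\pi$. Jensen's inequality gives $h(f(\xi))\ge\ell-\ln(n/\pi)$.

\emph{Step 2: a rotation moves the quantile.} For $0<\theta\le1$ put
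\[
\Delta_\theta=-\ln|F(g(\theta))-F(g(0))|\ge0 .
\]
Let $t\ge0$ and $\varepsilon=e^{-t}$. If $\Delta_\theta\ge t$, the uniform variables $F(g(0))$ and $F(g(\theta))$ lie in a common interval $[i\varepsilon,(i+2)\varepsilon]$ with $0\le i<\lceil1/\varepsilon\rceil$. By \eqref{hyper},
\[
P(\Delta_\theta\ge t)\le\frac2\varepsilon(2\varepsilon)^{1+\tan^2(\theta/2)}\le8e^{-\theta^2t/4}.
\]
Hence $\|\Delta_\theta\|_8\le C\theta^{-2}$.

\emph{Step 3: choice of the angle.} Let $R=\max(1,R_{g'}(0))$. By stationarity and Lemma \ref{trig}, $\E R^{8/9}\le Cn^{8/9}$. Define a random angle by $\vartheta=2^{-j}$ on $\{8^j\le R<8^{j+1}\}$, $j\ge0$. Then $\vartheta R\le2R^{2/3}$. By the inequalities of H\"older and Markov,
\[
\E\Delta_\vartheta\le\sum_{j\ge0}\|\Delta_{2^{-j}}\|_8\,P(R\ge8^j)^{7/8}
\le C\sum_{j\ge0}4^j\min\{1,(n8^{-j})^{7/9}\}\le Cn^{2/3}.
\]
So $\Xi=\vartheta R+\Delta_\vartheta$ satisfies $\E\,\Xi\le Cn^{2/3}$.

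\emph{Step 4: the upper bound.} Let $p^*(z)$ be the supremum of the averages of $p$ over closed intervals containing $z$. By the definition of $R$,
\[
e^{-\Delta_\vartheta}\le p^*(g(0))\,|g(\vartheta)-g(0)|\le p^*(g(0))\,|g'(0)|\,e^{\vartheta R},
\]
that is,
\begin{equation}\label{key}
-\ln p^*(g(0))\le\ln|g'(0)|+\Xi .
\end{equation}
The function $\Psi(x)=x+2\ln(2+|x|)$ is nondecreasing. The maximal inequality $|\{p^*>t\}|\le2/t$ gives
\[
\int e^{-\Psi(-\ln p^*)}dz=\int\frac{p^*\,dz}{(2+|\ln p^*|)^2}\le\sum_{k\in\mathbb Z}\frac{2e}{(1+|k|)^2}\le C .
\]
Now use Gibbs' inequality, \eqref{key}, Jensen's inequality and \eqref{CW}:
\begin{align*}
h(f(\xi))&\le C+\E\Psi\big(\ln|g'(0)|+\Xi\big)\\
&\le C+\ell+\E\,\Xi+2\ln\big(2+\E\big|\ln|g'(0)|\big|+\E\,\Xi\big)\le\ell+Cn^{2/3}.
\end{align*}
\fproof

\begin{coro}\label{infopoly}
If $Z\in\mathcal P_n$, then $\mathcal I_s(Z)\le Cn^{2/3}$ for all $s\ge0$.
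\end{coro}
\dproof
Take a basis $(e_i)$ each of whose elements is supported in $[0,s]$ or in $[s,\infty)$. By \eqref{chain} and lower semicontinuity, it suffices to treat the approximations $Z^{(d)}$. Given $\F_s$, we have $Z^{(d)}=f(\xi)$, where $f$ has degree at most $n$ and $\xi$ lists the coordinates of $B$ after time $s$ that occur in $Z^{(d)}$. Only the corresponding coordinates $\eta=(\xi+\xi')/\sqrt2$ of $Y^s$ matter. So we must bound $I(f(\xi);\eta)$, and we may assume that $f$ is nonconstant.

Write $\xi=(\eta+\eta')/\sqrt2$, with $\eta'$ standard Gaussian and independent of $\eta$. The lower bound in \eqref{ent}, applied in the variable $\eta'$, gives
\[
h(f(\xi)\mid\eta)\ge\E\ln|\nabla f(\xi)|-\ln n-C .
\]
Since $I(f(\xi);\eta)=h(f(\xi))-h(f(\xi)\mid\eta)$, the upper bound in \eqref{ent} completes the proof.
\fproof

\section{A sufficient condition for finite information}
We turn to infinite chaos expansions. We first show that $\mathcal I_s(Z)$ is finite when the logarithm of the derivative after time $s$ is integrable. We then show that fast chaos decay forces this integrability, unless that derivative vanishes identically.

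The first lemma uses the regularised integration by parts familiar from \cite{NP}.

\begin{lemma}\label{szego}
If $F\in\mathbb D^{2,2}$ and $\E\ln^-|DF|<\infty$, then $F$ has a density and
\[
h(F)\ge-3\,\E\ln^-|DF|-\ln(1+\|D^2F\|_2)-C .
\]
\end{lemma}
\dproof
For $0<\varepsilon\le1$ let $v=DF/(|DF|^2+\varepsilon^2)$. Then $|v|\le\varepsilon^{-1}$ and $|Dv|\le\varepsilon^{-2}|D^2F|$. Let $\chi\ge0$ be continuous with compact support, and put $\bar\chi(x)=\int_{-\infty}^x\chi$. With $A=2(1+\|D^2F\|_2)$, \eqref{sob} gives
\[
\E[\chi(F);|DF|\ge\varepsilon]\le2\,\E\langle D\bar\chi(F),v\rangle=2\,\E[\bar\chi(F)D^*v]\le A\varepsilon^{-2}\int\chi .
\]
Put $K=\lceil\ln^-|DF|\rceil$. Given $K=k$, the variable $F$ thus has a density bounded by $Ae^{2k}/P(K=k)$. Comparison with a geometric law shows that the Shannon entropy of $K$ is at most $\E K+1$. Hence $h(F)\ge h(F\mid K)\ge-\ln A-3\E K-1$.
\fproof

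The next lemma joins a Gaussian point to a given set by a segment whose length is controlled independently of the dimension. It is based on F\"ollmer's drift \cite{Fo}.

\begin{lemma}\label{segment}
Let $G\subset\R^d$ be a Borel set with $\gamma(G)\ge q>0$. There are random vectors $W,U$ such that $W+U\in G$ a.s.\ and
\begin{equation}\label{seg}
\E\big[\chi(W+\lambda U)\,e^{\lambda(1-\lambda)|U|^2/2}\big]\le q^{-\lambda}\int\chi\,d\gamma
\end{equation}
for all $\lambda\in[0,1]$ and all Borel $\chi\ge0$.
\end{lemma}
\dproof
Let $\beta$ be a Brownian motion in $\R^d$, and condition its law on $\{\beta(1)\in G\}$. By Girsanov's theorem, under the conditioned law we have $\beta=\tilde\beta+\int_0^\cdot v\,dt$, where $\tilde\beta$ is a Brownian motion and
\[
\frac1{\gamma(G)}=\exp\Big(\int_0^1v\,d\tilde\beta+\frac12\int_0^1|v|^2dt\Big)\quad\text{a.s.}
\]
Put $W=\tilde\beta(1)$ and $U=\int_0^1v\,dt$. The stochastic exponential $\mathcal E$ of $-\lambda\int v\,d\tilde\beta$ satisfies
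\[
\mathcal E(1)=\gamma(G)^\lambda\exp\Big(\frac{\lambda(1-\lambda)}2\int_0^1|v|^2dt\Big)\ge q^\lambda e^{\lambda(1-\lambda)|U|^2/2}.
\]
It suffices to treat bounded continuous $\chi\ge0$. Let $P_t$ be the heat semigroup. By It\^o's formula, $\mathcal E(t)\,(P_{1-t}\chi)(\tilde\beta(t)+\lambda\int_0^tv\,ds)$ is a nonnegative local martingale. So $\E[\mathcal E(1)\chi(W+\lambda U)]\le\int\chi\,d\gamma$.
\fproof

Along these segments we propagate smallness by interpolation, as in the one-dimensional theory of quasi-analytic functions; compare \cite{NSV}.

\begin{theorem}\label{logint}
If $F\in\mathcal Q_{7000}$ is not a.s.\ zero, then $P(|F|<e^{-L})=O(L^{-2})$ as $L\to\infty$. In particular $\E\ln^-|F|<\infty$.
\end{theorem}
\dproof
By Lemma \ref{classes} and \eqref{sob}, the polynomials $F^{(d)}=f(\xi)$ satisfy \eqref{DC} with $a=4/7000$ and a common $A$. There are $a_0,q>0$ such that $G=\{|f|\ge a_0\}$ has $\gamma(G)\ge q$ for all large $d$. It suffices to prove that
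\[
p:=\gamma(|f|\le e^{-L})\le CL^{-2}
\]
for large $L$. In this proof, $C$ and the meaning of ``large $L$'' depend only on $A,a_0,q$.

\emph{Step 1: restriction to a segment.} Take $W,U$ from Lemma \ref{segment}, and put $g(\lambda)=f(W+\lambda U)$. Then $|g(1)|\ge a_0$. Let $\Omega_L$ be the event that $|U|\le6\sqrt{\ln L}$ and
\[
\int_0^1|\nabla^kf(W+\lambda U)|\,d\lambda\le L^4k!\big(2a\sqrt{\ln(ek)}\big)^k\quad\text{for all }k\ge1 .
\]
By \eqref{seg}, $\E e^{|U|^2/8}\le q^{-1/2}$, and the law of $W+\lambda U$ is at most $\gamma/q$. Markov's inequality gives $P(\Omega_L^c)\le CL^{-4}$. Put $\rho=(\ln L)/100$. Since $12\sqrt2\,a<1/100$, on $\Omega_L$ we have
\begin{equation}\label{der}
\int_0^1|g^{(k)}|\,d\lambda\le L^4k!\,\rho^k,\qquad1\le k\le L .
\end{equation}

\emph{Step 2: interpolation.} Work on $\Omega_L$. Let $J\subset[0,1]$ be an interval with $|J|\le1/(2e\rho)$. Suppose that $|g|\le e^{-y}$ on a closed set $E\subset J$ with $|E|\ge\eta|J|$, where $\sqrt L\le y\le L$ and $L^{-4}\le\eta\le1$. We claim that for large $L$
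\begin{equation}\label{prop}
\sup_J|g|\le\exp\Big(-\frac{y}{2\ln(2e^2/\eta)}\Big).
\end{equation}
Let $k=\lfloor y/\ln(2e^2/\eta)\rfloor$. Choose $x_0<\dots<x_k$ in $E$ with gaps at least $|E|/k$, and let $Q$ be the Lagrange polynomial of $g$ at these points. On $J$,
\[
|Q|\le e^{-y}\sum_{i=0}^k\frac{(k/\eta)^k}{i!(k-i)!}\le e^{-y}(2e/\eta)^k\le e^{-k}.
\]
By Rolle's theorem $(g-Q)^{(k)}$ has a zero in $J$, so it is bounded there by $\int_J|g^{(k+1)}|$. Using $k$ of the zeros of $g-Q$, and then \eqref{der}, we get on $J$
\[
|g-Q|\le\frac{|J|^k}{k!}\int_J|g^{(k+1)}|\le L^4(k+1)\rho\,(2e)^{-k}\le L^5e^{-k}.
\]
Since $k+1\ge\sqrt L/(5\ln L)$, these two bounds imply \eqref{prop} for large $L$.

\emph{Step 3: propagation.} Let $E_L=\{\lambda\in[0,1]:|g(\lambda)|\le e^{-L}\}$. We show that $|E_L|<L^{-4}$ on $\Omega_L$. Suppose not, and cut $[0,1]$ into $r=\lceil4e\rho\rceil$ equal intervals. In one of them $E_L$ has relative measure at least $L^{-4}$. By \eqref{prop}, $|g|\le e^{-y}$ on this whole interval, with $y=L/(10\ln L)$.

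Now apply \eqref{prop} with $\eta=1/2$ to the union of this interval and its right neighbour, and continue to the right. Since $2\ln(4e^2)<7$, each step replaces $y$ by $y/7$. As $7^r\le7L^{1/4}$, the exponent stays above $\sqrt L$. We reach $|g(1)|\le e^{-\sqrt L}<a_0$, a contradiction. It follows that $\E|E_L|\le CL^{-4}$.

\emph{Step 4: conclusion.} Apply \eqref{seg} to the indicator of $\{|f|>e^{-L}\}$. This gives
\[
P(\lambda\in E_L)\ge1-q^{-\lambda}(1-p)\ge p-\lambda/q .
\]
Integrating over $0\le\lambda\le pq$, we obtain $p^2q/2\le\E|E_L|\le CL^{-4}$.
\fproof

\begin{coro}\label{infoQ}
If $Z\in\mathcal Q_\kappa$ with $\kappa\ge10^4$, then $\mathcal I_s(Z)<\infty$ for all $s\ge0$.
\end{coro}
\dproof
If $Z$ is $\F_s$-measurable, then $\mathcal I_s(Z)=0$. Otherwise there is a unit vector $e_0\in L^2[s,\infty)$ such that $F=\langle DZ,e_0\rangle$ is not a.s.\ zero. Since $\|F_n\|_2\le\sqrt{n+1}\,\|Z_{n+1}\|_2$, we have $F\in\mathcal Q_{7000}$. So $\E\ln^-|F|<\infty$ by Theorem \ref{logint}.

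Let $\tilde Y=(B-B')/\sqrt2$. The processes $B|_{[0,s]}$, $Y^s$ and $\tilde Y^s$ are independent and determine $B$. For almost every value of the first two, $Z$ is a $\mathbb D^{2,2}$ functional of the third. Its derivative is $2^{-1/2}\mathbf 1_{[s,\infty)}DZ$, whose norm is at least $|F|/\sqrt2$. Its second derivative has norm at most $|D^2Z|$. Applying Lemma \ref{szego} conditionally and averaging, we get
\[
h(Z\mid\F_s,Y^s)\ge-3\,\E\ln^-|F|-\ln(1+\|D^2Z\|_2)-C>-\infty .
\]
Also $h(Z\mid\F_s)\le\frac12\ln(2\pi e\,\E Z^2)$. Hence $\mathcal I_s(Z)=h(Z\mid\F_s)-h(Z\mid\F_s,Y^s)<\infty$.
\fproof

\section{Signals that locate a large increment}
Both lower bounds use a signal which tells the insider which one of many increments is exceptionally large.

\begin{definition}
Let $m$ be a positive integer. A Borel function $\varphi:\R\to\R$ is an \emph{$m$-detector} if
\[
|\varphi|\le e^{-3m^2}\ \text{on }[-3m,m],\qquad|\varphi-1|\le e^{-3m^2}\ \text{on }[m+2/m,\,m+3/m].
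\]
\end{definition}
Let $\Phi$ be the standard normal distribution function and $M=\lfloor1/(1-\Phi(m))\rfloor$. For large $m$ we have $M\le e^{m^2}$. Given a \emph{window} $(s,s']\subset(0,T]$, cut it into $M$ equal left-open intervals, and let $e_1,\dots,e_M$ be their indicators, normalised in $L^2$. Put
\begin{equation}\label{S}
\xi_i=\int e_i\,dB,\qquad S=\sum_{i=1}^Mi\,\varphi(\xi_i).
\end{equation}

\begin{lemma}\label{decode}
There are absolute constants $m_0,c_0>0$ with the following property. Let $m\ge m_0$, and let $S$ be built from an $m$-detector on $(s,s']$. Let $(\alpha,\beta)$ be a pair of random variables independent of $(\xi_i)$, with $|\alpha|\le1$, such that $\alpha S+\beta$ is $\mathcal G_s$-measurable. Put $p=P(M|\alpha-1|+|\beta|\le1/4)$. Then there is a bounded step process $u\in\mathcal U$, supported in the window, with
\[
\Gamma(u)\ge\tfrac12\big((c_0mp-4)^+\big)^2 .
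\]
\end{lemma}
\dproof
Let $\nu=\lfloor\alpha S+\beta+1/2\rfloor$, and set $e_i=0$, $\xi_i=0$ for $i\notin\{1,\dots,M\}$. We prove that
\begin{equation}\label{gain}
\E\xi_\nu\ge c_0mp-4 .
\end{equation}
Then $u=(c_0mp-4)^+e_\nu$ has the required properties.

Let $E_i$ be the event that $\xi_i\in[m+2/m,m+3/m]$ and $\xi_j\in[-3m,m]$ for all $j\ne i$. These events are disjoint. By the asymptotics of the Gaussian tail, $\sum_iP(E_i)\to e^{-1}(e^{-2}-e^{-3})$ as $m\to\infty$, so this sum exceeds some $c_0>0$ for large $m$. On $E_i$ we have $|S-i|\le M^2e^{-3m^2}<1/4$. If also $M|\alpha-1|+|\beta|\le1/4$, then $\nu=i$. Hence $\E\xi_\nu^+\ge c_0mp$.

For the negative part, let $A=\{\min_i\xi_i\ge-3m\}$. Define $\nu'$ like $\nu$, with $S$ replaced by $\sum_ii\varphi(\xi_i)\mathbf 1_{\{\xi_i>m\}}$. On $A$ the two sums differ by less than $1/4$, so $|\nu-\nu'|\le1$. The index $\nu'$ is measurable for $\mathcal K=\sigma(\alpha,\beta,\xi_1\vee m,\dots,\xi_M\vee m)$, and $\E[\xi_i^-\mid\mathcal K]\le\E\xi_1^-/\Phi(m)\le1$ for every $i$. Therefore $\E[\xi_\nu^-;A]\le3$. Finally,
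\[
\E[\xi_\nu^-;A^c]\le\big(MP(A^c)\big)^{1/2}\le Me^{-9m^2/4}\le1 .
\]
\fproof

The next construction, a Chebyshev polynomial followed by error reduction, is a standard device in the polynomial approximation of Boolean functions; compare \cite{NS}.

\begin{lemma}\label{detector}
For every $m\ge1$ there is a polynomial $m$-detector of degree at most $600m^3$.
\end{lemma}
\dproof
Let $T_m$ be the Chebyshev polynomial, and put $y(x)=\frac15\big(1+T_m(\frac{x+m}{2m})\big)$. On $[-3m,m]$ we have $0\le y\le0.4$. For $x\in[m+2/m,m+3/m]$ we have $\cosh(1/m)\le\frac{x+m}{2m}\le\cosh(2/m)$. There $T_m$ takes values in $[\cosh1,\cosh2]$, so $0.5\le y\le1$. With $k=600m^2$ put
\[
\varphi=\sum_{0.45k\le j\le k}\binom kjy^j(1-y)^{k-j}.
\]
By Hoeffding's inequality, the error on both intervals is at most $e^{-2k(0.05)^2}=e^{-3m^2}$.
\fproof

\section{The value of inside information under delay}
Fix any $T_0>T$. It is used only in the examples.

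\begin{theorem}\label{main1}
There are absolute constants $c,C>0$ such that for all $n\ge1$ and $T,\delta>0$,
\begin{equation}
c\,n^{2/3}\lceil T/\delta\rceil\le\sup_{Z\in\mathcal P_n}V_\delta(Z)\le C\,n^{2/3}\lceil T/\delta\rceil .
\end{equation}
For each $Z\in\mathcal P_n$ we have $\mathcal A=\mathcal U$, and there is a unique optimal portfolio. The lower bound holds already for an $\F_{T_0}$-measurable signal whose conditional law given $\F_T$ is a nondegenerate Gaussian law.
\end{theorem}
\dproof
The upper bound and the statement on portfolios follow from Proposition \ref{reduction} and Corollary \ref{infopoly}.

For the lower bound let $N=\lceil T/\delta\rceil$, $\tau=(T-(N-1)\delta)/N>0$ and $t_k=k(\delta+\tau)$. The windows $(t_k,t_k+\tau]$, $0\le k<N$, lie in $(0,T]$ and are separated by gaps of length $\delta$.

Suppose first that $n$ is large, and let $m=\lfloor(n/600)^{1/3}\rfloor$. Build $S_k$ on the $k$-th window by \eqref{S}, using the detector of Lemma \ref{detector}. Put
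\begin{equation}\label{Zeps}
Z=\sum_{k=0}^{N-1}\varepsilon^kS_k+\varepsilon^N(B(T_0)-B(T))\in\mathcal P_n .
\end{equation}
The variables $S_0,\dots,S_{k-1}$ are $\mathcal G_{t_k}$-measurable. Hence so is
\[
\varepsilon^{-k}\Big(Z-\sum_{i<k}\varepsilon^iS_i\Big)=S_k+\beta_k .
\]
Here $\beta_k$ is independent of the increments in the $k$-th window, and $\beta_k\to0$ in $L^2$ as $\varepsilon\downarrow0$. For small $\varepsilon$, Lemma \ref{decode} applies in every window with $\alpha=1$ and $p\ge1/2$. Adding the $N$ processes and using \eqref{Gamma}, we get $V_\delta(Z)\ge cNm^2\ge c'Nn^{2/3}$.

For the finitely many remaining $n$, use \eqref{Zeps} with $S_k=\int e_k\,dB$, where $e_k$ is now the normalised indicator of the whole $k$-th window. For small $\varepsilon$, the process $u=\sum_k(S_k+\beta_k)e_k$ has $\Gamma(u)=\frac12\sum_k(1-\E\beta_k^2)\ge N/4$.
\fproof

The case $\delta=T$ has a consequence that does not refer to a market. It is an analogue, for statistics with a continuous law, of the level-one inequality \cite{Ta}, which bounds the barycentre of a set in terms of its measure.

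\begin{coro}
Let $\xi$ be a standard Gaussian vector. The supremum of $\E\big|\E[\xi\mid f(\xi)]\big|^2$, over all dimensions and all real polynomials $f$ of degree at most $n$, lies between $cn^{2/3}$ and $Cn^{2/3}$. The order $n^{2/3}$ in \eqref{ent} is optimal.
\end{coro}
\dproof
Write $\xi_i=\int_0^Te_i\,dB$ with orthonormal step functions $e_i$, and take $Z=f(\xi)$ and $\delta=T$. The process $u=\sum_i\E[\xi_i\mid Z]e_i$ has $\Gamma(u)=\frac12\E|\E[\xi\mid Z]|^2$, which gives the upper bound. For the lower bound, \eqref{gain} with $\alpha=1$, $\beta=0$ gives $\E|\E[\xi\mid S]|\ge c_0m-4$. Use Lemma \ref{detector} for large $n$, and $f(x)=x_1$ otherwise.

If the right side of \eqref{ent} can be replaced by $A_n\ge0$, the proofs of Corollary \ref{infopoly} and Proposition \ref{reduction} give $V_T\le2(A_n+\ln n+C)$ on $\mathcal P_n$. So $A_n\ge cn^{2/3}$ for large $n$.
\fproof

\subsection{The threshold for viability}
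\begin{theorem}\label{main2}
\begin{enumerate}
\item[(i)] Let $Z\in\mathcal Q_\kappa$ with $\kappa\ge10^4$; for example, let the signal be a Hida test functional. Then for every $\delta>0$ the market is viable, $\mathcal A=\mathcal U$, and there is a unique optimal portfolio.
\item[(ii)] There are an absolute constant $\kappa_0>0$ and an $\F_{T_0}$-measurable $Z\in\mathcal Q_{\kappa_0}$ such that $V_\delta(Z)=\infty$ for every $\delta>0$. This signal is smooth in the sense of Malliavin, and its conditional law given $\F_t$ is equivalent to Lebesgue measure for each $t\le T$.
\end{enumerate}
\end{theorem}
\dproof
Part (i) follows from Proposition \ref{reduction} and Corollary \ref{infoQ}. We prove (ii).

\emph{Step 1: the signal.} For $j\ge j_0$, with $j_0$ a large absolute constant, let $m_j=2^j$, $L_j=m_j^7$ and
\[
\varphi_j(x)=\Phi\big(m_j^3(x-m_j-1/m_j)\big).
\]
Since $\Phi(-m^2)\le e^{-m^4/2}$, this is an $m_j$-detector. Build $S_j$ from it by \eqref{S}, on pairwise disjoint windows in $(0,T]$. Then $0\le S_j\le e^{2m_j^2}$.

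Let $\zeta,\zeta'$ be the normalised increments of $B$ over the two halves of $(T,T_0]$, and put $\Lambda=e^{7\zeta^2}$. For integers $L\ge0$ let $\psi_L(\lambda)=e^{-\lambda}\sum_{i=0}^L\lambda^i/i!$. Then $0\le\psi_L\le1$ on $\R_+$, and
\begin{equation}\label{psi}
|\psi_L(\lambda)|\le r^{-L}\exp(r|\lambda|-\operatorname{Re}\lambda),\qquad\lambda\in\mathbb C,\quad0<r\le1 .
\end{equation}
Define
\begin{equation}\label{Zbad}
Z=\zeta'\psi_0(\Lambda)+\sum_{j\ge j_0}e^{-L_j/20}\psi_{L_j}(\Lambda)S_j .
\end{equation}
Given $\F_T$ and $\zeta$, this variable is Gaussian with positive variance. This proves the statement on conditional laws.

\emph{Step 2: regularity.} Let $x$ be real and $|z-x|\le c/(1+|x|)$. The ratio $e^{7z^2}/e^{7x^2}$ is uniformly as close to $1$ as we wish if $c$ is small. So, for a suitable $c$, \eqref{psi} with $r=e^{-1/40}$ gives
\[
|\psi_L(e^{7z^2})|\le e^{L/40}\exp(-e^{7x^2}/100).
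\]
Treating $x^2\le\ln(ek)$ and $x^2>\ln(ek)$ separately, we also see that
\[
(1+|x|)^k\exp(-e^{7x^2}/100)\le C\big(2\sqrt{\ln(ek)}\big)^k,\qquad k\ge1 .
\]
Cauchy's estimate now yields
\[
\Big|\frac{d^l}{dx^l}\psi_L(e^{7x^2})\Big|\le e^{L/40}\,l!\,\big(C\sqrt{\ln(ek)}\big)^k,\qquad0\le l\le k .
\]
Next, $|\Phi(x+iy)|\le2e^{y^2}$. Cauchy's estimate on unit discs gives $|\varphi_j^{(l)}|\le2e^{m_j^6}\,l!$ on $\R$.

The $j$-th term of \eqref{Zbad} is a linear combination of the products $\psi_{L_j}(\Lambda)\varphi_j(\xi_i)$. Each product depends on two Gaussian coordinates, so its $k$-th derivative has $2^k$ entries. The coefficients are positive, with sum at most $e^{-L_j/20+2m_j^2}$. The $k$-th Malliavin derivative of this term therefore has norm at most
\[
\exp\big(-L_j/40+2m_j^2+m_j^6\big)\,k!\,\big(C\sqrt{\ln(ek)}\big)^k .
\]
The first factor is summable in $j$. The term $\zeta'\psi_0(\Lambda)$ obeys the same bound with first factor $1+|\zeta'|$. Hence $Z\in\mathbb D^\infty$, and \eqref{DC} holds with an absolute constant $a$. By Lemma \ref{classes}, $Z\in\mathcal Q_{\kappa_0}$ with $\kappa_0=1/(4a)$.

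\emph{Step 3: the value.} Fix $j$, and write $e^{L_j/20}Z=\alpha S_j+\beta$ with $\alpha=\psi_{L_j}(\Lambda)$. The pair $(\alpha,\beta)$ is independent of the increments in the $j$-th window. Consider the event
\[
A_j=\{L_j/8\le\Lambda\le L_j/4,\ |\zeta'|\le1\}.
\]
On $A_j$, Chernoff's bound for the Poisson law gives $0\le1-\alpha\le e^{(e-1)\Lambda-L_j}\le e^{-L_j/2}$. For $L\le L_j/128$, \eqref{psi} with $r=1/2$ gives
\[
\psi_L(\Lambda)\le2^{L_j/128}e^{-L_j/16}\le e^{-L_j/18}.
\]
This covers $L=0$ and $L=L_i$ for $i<j$. The terms of \eqref{Zbad} with index greater than $j$ have sum at most $Ce^{-L_{j+1}/40}\le Ce^{-L_j}$. Thus $|\beta|\le Ce^{L_j/20-L_j/18}$ on $A_j$.

For large $j$, Lemma \ref{decode} therefore applies with $p\ge P(A_j)$. It applies for every $\delta$, because $\alpha S_j+\beta$ is a function of $Z$ alone. The condition on $\Lambda$ places $|\zeta|$ in a subinterval of $[0,\sqrt{\ln m_j}]$ of length at least $c/\sqrt{\ln m_j}$. So $P(A_j)\ge c(m_j\ln m_j)^{-1/2}$, and
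\[
V_\delta(Z)\ge c\,\frac{m_j}{\ln m_j}
\]
for all large $j$. Letting $j\to\infty$ gives $V_\delta(Z)=\infty$.
\fproof

\end{document}
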